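# Optimal Peano Curves for $\ell_q$ Norms in High Dimension and the Cost of Reducing Global Optimization to One Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peano curves mapping $[0,1]$ onto the $N$-dimensional cube are compared by the volume of the smallest $\ell_q$ ball containing a short arc, divided by the length of the arc's parameter interval. For every fixed $q\in[1,\infty]$, the best possible worst-case ratio is shown to be $(c_q+o(1))^N$ as $N\to\infty$, where $c_q$ is the value of a one-dimensional variational problem. This constant equals 1 if and only if $q=1$ or $q=2$. For the maximum norm $1.19<c_\infty<1.196$, whereas curves of Hilbert type have ratio at least $2^N-1$. The same constant gives the cost of reducing Lipschitz optimization to one variable, for methods that discard each arc of a fixed curve by a single trial. This is proved in the limit of high accuracy, for smooth functions with interior minimizers and a known overestimate of the Lipschitz constant. A parallel algorithm attaining this cost is given.

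**Key words:** global optimization, Peano curves, parallel characteristical algorithms, redundancy, successive refinement.

## 1. Introduction

In this paper we ask how much is lost when the minimization of a Lipschitz function $\Phi$ over $D=[0,1]^N$ is replaced by that of $\Phi(z(x))$, where $z$ maps $[0,1]$ continuously onto $D$. Grishagin, Sergeyev and Strongin [9] use this reduction to extend their parallel characteristical algorithms to several variables (see also [18]). They count the redundant *trials* (function evaluations) of a parallel method against its sequential prototype. The trials caused by the curve itself do not enter that count. A trial excludes a ball, while a one-dimensional method discards only an arc, so this loss depends on how well arcs can fill balls.

Bounding balls and Hölder constants of Peano curves are studied in [8, 11, 15], chiefly for small $N$ or for curves that fill subcubes one after another. Bounding boxes in all dimensions are treated in [3]. The number of trials needed to certify a minimum is estimated in [2, 10, 20].

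We determine the exponential rate of the loss for every $\ell_q$ norm. The loss is subexponential for exactly two of these norms, $\ell_1$ and $\ell_2$. Even in the maximum norm, whose balls are cubes, subdivision into cubes is exponentially worse than the optimum. The results concern short arcs and large $N$, and the curves are obtained by a probabilistic argument.

Several ideas come from elsewhere. Our variational problem is one of successive refinement of information, for which the Gaussian and Laplace laws are classical examples [6]. Scalar quantizers refined over all scales are studied in [14]. Decompositions of generalized Gaussian laws are examined in [5] and are related to coverings of an $\ell_q$ ball in [7]. Our construction uses covering by random permutations [1] and the digit sets of self-affine tiles [13].

Section 2 defines $c_q$, and Section 3 evaluates it. Section 4 gives the lower bound for all curves, and Section 5 constructs curves attaining it. Section 6 treats parallel algorithms, and Section 7 contains concluding remarks.

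## 2. Peano Curves and Refinement Schemes

Fix $q\in[1,\infty]$. In each dimension we use the normalized norm $\|y\|=(N^{-1}\sum|y_i|^q)^{1/q}$, which for $q=\infty$ is the maximum norm $|y|_\infty$. Thus $\|y\|\le|y|_\infty$. Let $v(\rho)$ be the volume of a ball of radius $\rho$, and let $\operatorname{rad}A$ be the least radius of a ball containing $A$.

A *Peano curve* is a continuous map $z$ of $[0,1]$ onto $D$. Its *ball ratio* is

$$\beta(z)=\limsup_{|J|\to0}\frac{v(\operatorname{rad}z(J))}{|J|},\tag{2.1}$$

where $J$ ranges over all subintervals of $[0,1]$.

We write $h$ for differential entropy and $I$ for mutual information. Let $f_q$ be the density proportional to $\exp(-|x|^q/q)$, or the uniform density on $[-1,1]$ if $q=\infty$. Among laws with $L^q$ norm at most 1 it has the largest entropy, namely

$$h_q=\ln\big(2\Gamma(1+1/q)(qe)^{1/q}\big),\qquad h_\infty=\ln2.$$

The formula for the volume of an $\ell_q$ ball gives

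$$v(\rho)=\rho^Nv(1),\qquad v(1)^{1/N}\to e^{h_q}.\tag{2.2}$$

A *refinement scheme* consists of the following random variables:

(1) a variable $X$ uniform on $[0,1]$;

(2) finite-valued variables $Y_0,\dots,Y_L$, where $Y_0$ is constant and each $Y_j$ determines the preceding ones;

(3) estimates $C_j\in[0,1]$, where $C_j$ is a function of $Y_j$.

The $Y_j$ need not be functions of $X$. Put $\rho_j=\|X-C_j\|_{L^q}$ and $I_j=I(X;Y_j)=-h(X\mid Y_j)$. For $t\ge0$, let $Y(t),C(t),I(t)$ correspond to the least $j$ with $\rho_j\le e^{-t}$. If there is no such $j$, put $I(t)=\infty$. The *deficiency*

$$d(t)=I(t)-t+h_q$$

is nonnegative by the extremal property of $f_q$. We define

$$\ln c_q=\liminf_{T\to\infty}\ \inf_{\text{schemes}}\ \frac1T\int_0^Td(t)\,dt.\tag{2.3}$$

EXAMPLE 1. *Curves of Hilbert type.* Such a curve maps intervals of length $\ell^N$ onto cubes of side $\ell$, for arbitrarily small $\ell$. Two of the $2^N$ vertices of such a cube are visited within time $\ell^N/(2^N-1)$ (cf. [8]). Hence $\beta(z)\ge2^N-1$ for $q=\infty$.

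EXAMPLE 2. *Bisection.* The scheme $Y_j=\lfloor2^jX\rfloor$, with midpoints as estimates, has bounded deficiency. Hence $1\le c_q<\infty$.

## 3. Values of the Constant

LEMMA 1. *Let $(U_t)_{t\ge0}$ be a real random process with $\|U_t\|_{L^q}\le e^{-t}$. Suppose that $h(U_t\mid W)\ge h_q-t-d$ for every $t$ and every finite family $W$ of differences $U_s-U_t$, $s<t$. Then $c_q\le e^d$.*

*Proof.* Take $X$ independent of the process and fix $\delta>0$. Put $t_j=j\delta$, $C'_j=X-U_{t_j}$ and $\sigma=e^{-t_j/2}$. Comparison with the density proportional to $\exp(-\operatorname{dist}(x,[0,1])/\sigma)$ gives

$$h(C_j')\le\ln(1+2\sigma)+e^{-t_j}/\sigma\le3\sigma.$$

The vector $(C_1',\dots,C_j')$ is equivalent to $C_j'$ together with a family $W$ of differences, and $W$ is independent of $X$. Therefore

$$I(X;C_1',\dots,C_j')=h(C_j'\mid W)-h(U_{t_j}\mid W)\le t_j-h_q+d+3\sigma.$$

Clip $C_j'$ to $[0,1]$ and round it to a finite-valued $C_j$ with $\rho_j\le e^{\delta-t_j}$. Put $Y_j=(C_1,\dots,C_j)$. These operations cannot increase information. With sufficiently many levels we get $d(t)\le d+2\delta+3e^{-t/2}$ on any prescribed interval $[0,T]$. Now let $T\to\infty$ and $\delta\to0$. ■

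THEOREM 1. *The equality $c_q=1$ holds if and only if $q=1$ or $q=2$.*

*Proof.* For $q=2$, take $U_t=B(e^{-2t})$, where $B$ is a Brownian motion. For $q=1$, observe that for $0<b<a$ the ratio

$$\frac{1+b^2\omega^2}{1+a^2\omega^2}=\frac{b^2}{a^2}+\Big(1-\frac{b^2}{a^2}\Big)\frac1{1+a^2\omega^2}$$

is a characteristic function. Hence there is a process with independent increments in reversed time such that $e^tU_t$ has density $f_1$. In both cases $U_t$ is independent of $W$, and Lemma 1 applies with $d=0$.

Conversely, let $c_q=1$ and fix $\lambda>1$. Since $d(t)\ge0$, there is a sequence of schemes and times $t$ along which $d(t)+d(t')\to0$, where $t'=t+\ln\lambda$. Put

$$U=e^t(X-C(t)),\qquad U'=e^{t'}(X-C(t')).$$

The conditional law of $U$ given $Y(t)$ has mean relative entropy at most $h_q-h(U\mid Y(t))=d(t)$ with respect to $f_q$. The corresponding bound holds for $U'$ given $Y(t')$. By Pinsker's inequality, both $U$ and $U'$ tend in law to $f_q$, and $U'$ becomes independent of $Y(t')$ in total variation.

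We have $\lambda U=U'+V$, where $V$ is a function of $Y(t')$. The variables $V$ are tight. Passing to a subsequence shows that if $\xi$ has density $f_q$, then $\lambda\xi$ is distributed as $\xi$ plus an independent variable.

This holds for every $\lambda>1$, so $f_q$ is self-decomposable and hence infinitely divisible [17, §15]. An infinitely divisible law with $\mathbb E\exp(a|\xi|\ln|\xi|)<\infty$ for all $a>0$ is normal [17, Theorem 26.1]. If $q>1$, these moments of $f_q$ are finite, so $q=2$. ■

THEOREM 2. *The inequalities $1.19<c_\infty<1.196$ hold.*

*Proof.* 1. Let $\sigma_t=\pm1$ change sign at the times of a Poisson process of rate $\lambda$, and put

$$U_t=\int_t^\infty\sigma_se^{-s}ds,\qquad Z=(1+e^tU_t)/2.$$

Condition on the path of $\sigma$ up to time $t$, and suppose that $\sigma_t=1$. By considering the next sign change, we see that $1-Z$ is distributed as $BZ$, with $B$ an independent $\mathrm{Beta}(\lambda,1)$ variable. This equation has a unique solution, by contraction. The product rule for beta variables shows that the solution is $\mathrm{Beta}(\lambda+1,\lambda)$ (cf. [19]). The case $\sigma_t=-1$ is symmetric.

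The conditioning determines all differences $U_s-U_t$ with $s<t$. So Lemma 1 applies with $-d$ equal to the entropy of this beta law. For $\lambda=5/4$, with $\psi$ the digamma function,

$$d=-\ln\mathrm B(\tfrac94,\tfrac54)+\tfrac54\psi(\tfrac94)+\tfrac14\psi(\tfrac54)-\tfrac32\psi(\tfrac72)=0.1784\ldots<\ln1.196.$$

2. Take any scheme with $I(T)<\infty$. For $t\le T$, let $[l_t,r_t]$ be the convex hull of the conditional support of $X$ given $Y(t)$. These intervals are nested and have lengths at most $2e^{-t}$. Put

$$a_t=\max\Big\{0,\ \sup_{s\le t}(r_s-2e^{-s})\Big\}.$$

Then $[l_t,r_t]\subset[a_t,a_t+2e^{-t}]$, and $0\le a_{t'}-a_t\le2e^{-t}-2e^{-t'}$ for $t'>t$. Thus $da_t/dt=2e^{-t}u_t$ for almost all $t$, where $u_t\in[0,1]$. Both $a_t$ and $u_t$ are functions of $Y(t)$. The variable $Z_t=e^t(X-a_t)/2\in[0,1]$ satisfies

$$dZ_t/dt=Z_t-u_t,\qquad h(Z_t\mid Y(t))=-d(t).$$

Let $S(\zeta)=-\zeta\ln\zeta-(1-\zeta)\ln(1-\zeta)$. The integral

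$$\int_0^1\exp\big((\zeta-u)S'(\zeta)\big)\,d\zeta$$

is convex in $u$. Its integrand is $(1-\zeta)e^{S(\zeta)}$ at $u=0$ and $\zeta e^{S(\zeta)}$ at $u=1$. For $u\in[0,1]$ the integral is therefore at most $A=\frac12\int_0^1e^{S}$.

Apply Gibbs' inequality $\int pG\le\int p\ln p+\ln\int e^G$ to the conditional density $p$ of $Z_t$. It gives

$$\mathbb E\,\frac{d}{dt}S(Z_t)\le d(t)+\ln A.$$

The conditional densities are bounded, so we may integrate over $[0,T]$ and exchange the integrals. Since $0\le S\le\ln2$, we obtain $\int_0^Td(t)\,dt\ge-T\ln A-\ln2$. Hence $c_\infty\ge1/A$.

Finally, $\int_0^1S=\frac12$ and $\int_0^1(S-\frac12)^2=\frac7{12}-\frac{\pi^2}{18}<0.03503$. For $x\le\ln2-\frac12$ we have $e^x\le1+x+0.54x^2$. Thus $2A\le\sqrt e\,(1+0.54\cdot0.03503)<1.68$, and $1/A>1.19$. ■

## 4. A Lower Bound for All Curves

THEOREM 3. *Let $z:[0,1]\to\mathbb R^N$ be continuous, with image containing $D$. Let $\mathcal N(\rho)$ be the least number of intervals $J$ into which $[0,1]$ can be cut so that each $z(J)\cap D$ lies in a ball of radius $\rho$. Then*

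$$\limsup_{\rho\to0}\mathcal N(\rho)v(\rho)\ \ge\ \frac{v(1)e^{-Nh_q}}{2e}\,c_q^N=(c_q-o(1))^N.\tag{4.1}$$

*The same lower bound holds for the ball ratio of every Peano curve.*

*Proof.* Let $M$ exceed the left side. For all $j\ge j_0$ there is a partition suitable for $\rho=e^{-j/N}$ with at most $Me^j/v(1)$ intervals. A common refinement of partitions into intervals has at most as many members as all these partitions together. Hence the refinement $\mathcal P_j$ of partitions $j_0,\dots,j$ has at most $2Me^j/v(1)$ members.

Take $y$ uniform in $D$, and let $J_j$ be the member of $\mathcal P_j$ containing the least preimage of $y$. Independently choose a uniform index $\iota\in\{1,\dots,N\}$. Put $X=y_\iota$ and $Y_j=(\iota,J_j)$. Let $C_j$ be coordinate $\iota$ of the centre of the corresponding ball, clipped to $[0,1]$.

Every finite initial segment of this sequence, preceded by a constant, is a refinement scheme with $\rho_j\le e^{-j/N}$. Since the coordinates of $y$ are independent,

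$$I_j=\frac1N\sum_iI(y_i;J_j)\le\frac1NI(y;J_j)\le\frac1N\ln\frac{2Me^j}{v(1)}.$$

Thus $d(t)\le h_q+N^{-1}\ln(2eM/v(1))$ for $t\ge j_0/N$. By (2.3), this proves (4.1).

If $\beta(z)<M$, then intervals of length $v(\rho)/M$ are suitable for small $\rho$. This gives the last assertion. ■

## 5. Construction of Optimal Curves

We first turn a refinement scheme into a curve in dimension $n$ that is good on average over the scales. A product of such curves, with their scales staggered, will be good at every small scale.

We use the Sekanina–Karaganis theorem [12]: *the vertices of a finite connected graph can be listed without repetition, with any two distinct vertices as the first and the last, so that consecutive entries are at distance at most 3.*

LEMMA 2. *Fix $Q$ and let $n$ be large. Let a finite group $G$ act transitively on a set $O$ with $|O|\le Q^n$, and let $\emptyset\ne O'\subset O$. Suppose that every element of $G$ is a product of $n$ elements of a set $\Sigma\ni1$. Then there is a closed walk $(g_i)$ starting at $1$, with $g_i^{-1}g_{i+1}\in\Sigma$, such that each point of $O$ lies in $g_iO'$ for at least one and at most $8n^3$ indices $i$.*

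*Proof.* Choose $b=\lceil n^2|O|/|O'|\rceil$ independent uniform elements $u_1,\dots,u_b$, and put $u_0=u_{b+1}=1$. Join $u_i$ to $u_{i+1}$ by a fixed word of length $n$ representing $u_i^{-1}u_{i+1}$. A given point is left uncovered with probability at most $e^{-n^2}$.

For $1\le i<b$, the element $u_i^{-1}u_{i+1}$ is independent of $u_i$, so every vertex of segment $i$ is uniform. These segments cover the given point at most $n(n^2+1)$ times in expectation. Each segment contributes at most $n$, and segments of the same parity are independent.

A sum $Z$ of independent variables with values in $[0,n]$ satisfies $\mathbb Ee^{Z/n}\le e^{2\mathbb EZ/n}$. It therefore exceeds $2\mathbb EZ+n^3$ with probability at most $e^{-n^2}$. Apply this to both parities and add the two end segments. The assertion fails with probability at most $3Q^ne^{-n^2}<1$. ■

LEMMA 3. *For each integer $1\le\nu\le2^{n/2-1}$, the graph $\{0,1\}^n$ can be partitioned into $\nu$ connected parts of size at least $2^{n-1}/\nu$. This can be done so that any two parts, even from partitions with different $\nu$, contain adjacent points.*

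*Proof.* Write $\{0,1\}^n=\{0,1\}\times B'\times B''$, where $B'$ and $B''$ are cubes of dimension at least $n/2-1$. Cut Hamiltonian paths of $B'$ and $B''$ into $\nu$ nearly equal consecutive pieces $B_l'$ and $B_l''$. Take the parts

$$(\{0\}\times B'_l\times B'')\ \cup\ (\{1\}\times B'\times B''_l).$$

Each half is connected, and the first half of any part is adjacent to the second half of any part. ■

LEMMA 4. *For each $\eta\in(0,1)$ there are $P>0$ and a nondecreasing function $F\ge0$ on $[0,\infty)$ such that $F(t)-t$ has period $P$ and mean at most $\ln c_q-h_q+2\eta$, with the following property. For all large $n$ and all $\ell>0$ there is a continuous $\gamma:[0,M]\to\mathbb R^n$, with $\ell^n\le M\le(\ell+11)^n$, such that:*

*(i) the image of $\gamma$ contains $[0,\ell]^n$;*

*(ii) $|\gamma^{-1}(A)|\le\operatorname{vol}A$ for all Borel sets $A$;*

*(iii) if $t\ge0$ and $|J|\le e^{-n(F(t)+\eta)}$, then $\operatorname{rad}\gamma(J)\le e^{\eta-t}$.*

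*Proof.* Below, "polynomial" means at most $n^C$, with $C$ depending only on $q$ and $\eta$.

1. *The function $F$.* Choose a large $T$ and a scheme whose mean deficiency on $[0,T]$ is at most $\ln c_q+\eta$. Put

$$Q=\lceil8e^T/\eta\rceil,\qquad\Lambda=2Q,\qquad P=\ln\Lambda.$$

By appending one level, we may assume that $Y_L$ determines $\hat X=\lfloor QX\rfloor$.

Let $F(t)=\min\{I(t),P\}$ on $[0,T]$ and $F(t)=P$ on $(T,P)$. Extend it by $F(t+P)=F(t)+P$. Then $F$ is nondecreasing and $F(0)=0$. Since $P-T\le\ln(18/\eta)$, the bound on the mean holds when $T$ is large.

2. *Orbits.* Label the $n$ coordinates by values of $Y_L$ having positive probability, with frequencies tending to these probabilities as $n\to\infty$. Each coordinate then carries values of all the $Y_j$, all the $C_j$, and $\hat X$. Let $\xi$ be the vector of values of $\hat X$, and $w_j$ the vector of values of $QC_j$. For large $n$,

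$$\|\xi-w_j\|\le Q\rho_j+2.\tag{5.1}$$

Let $G_j$ be the group of coordinate permutations preserving the labels $Y_j$, and put $O_j=G_j\xi$. Then $G_0\supset\dots\supset G_L$, the group $G_j$ fixes $w_0,\dots,w_j$, and $O_L=\{\xi\}$.

The size of $O_j$ is a product of multinomial coefficients. The conditional Shannon entropy of $\hat X$ given $Y_j$ is at least $\ln Q-I_j$. Stirling's formula therefore gives

$$|O_j|\ge\big(Qe^{-I_j-o(1)}\big)^n.\tag{5.2}$$

3. *States.* Let $E$ consist of the nonzero integer vectors $e$ with $|e|_\infty\le3$ and at most $4L+4$ nonzero coordinates. Its size is polynomial.

For $1\le j\le L$, apply Lemma 2 to $G_{j-1}$, $O_{j-1}$ and $O_j$, with transpositions as steps. For $j=0$, apply it to $(\mathbb Z/Q\mathbb Z)^n$ acting on itself and to the subset $O_0$, a step being a change of one coordinate. Regard the terms of this last walk as translations by vectors in $\{0,\dots,Q-1\}^n$. Prolong it by a closed excursion of polynomial length in $\mathbb Z^n\cap[-3Q,3Q]^n$ that changes one coordinate at a time and visits every $Qe$, $e\in E$.

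A choice of one term $g_j$ from each walk gives a point $g_0g_1\cdots g_L\xi$. Using Lemma 2 at each level in turn, we see that every class modulo $Q$ occurs at least once and at most polynomially often.

Regard the terms as affine maps, and divide each step of each walk into $n$ equal steps by linear interpolation. This gives cyclic sequences $\Gamma_0,\dots,\Gamma_L$, whose terms we distinguish by their places. For $j\ge1$, each term of $\Gamma_j$ is a convex combination of elements of $G_{j-1}$. It therefore fixes $w_0,\dots,w_{j-1}$, preserves $[0,Q]^n$, and increases neither $\|\cdot\|$ nor $|\cdot|_\infty$.

A *state* is a tuple $(A_0,\dots,A_L)$ with $A_j\in\Gamma_j$. Its *position* is $A_0\cdots A_L\xi$, and its *site* is the coordinatewise integer part of its position. Its *$j$-th centre* is

$$A_0\cdots A_Lw_j=A_0\cdots A_jw_j.$$

Call two states *neighbours* if their components are at most three steps apart in $\Gamma_0$ and at most one step apart in the other cycles. For large $n$ the following hold.

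(a) The position of a state is within $Q\rho_j+2$ of its $j$-th centre. This follows from (5.1).

(b) Each class modulo $Q$ contains the sites of at least one and at most polynomially many states. Indeed, replacing every $A_j$ by an end of the undivided step on which it lies changes at most $2L+1$ coordinates of the position. Only polynomially many classes are that close to a given class.

(c) The positions of neighbours differ by at most 1 in the maximum norm, and so do their $j$-th centres. Changing one factor at a time gives the bound $(L+18)Q/n$.

(d) The sites of neighbours differ in at most $4L+2$ coordinates, by at most 1 in each. To see this, use (c) and make the replacement in (b) with the same ends for both states.

4. *Digits.* For each class modulo $Q$, partition $\{0,1\}^n$ by Lemma 3 into as many parts as there are states with sites in that class. Give one part to each of these states. The *digits* of a state are the vectors $2s+u$, where $s$ is its site and $u$ belongs to its part.

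The digits of all states together form a complete residue system of $\mathbb Z^n$ modulo $\Lambda$. Their maximum norms are at most $4\Lambda$. Each state has at least $2^n/n^C$ digits.

5. *The curve.* Call a sequence $(b_i)$ of distinct integer points *admissible* if its consecutive differences lie in $E$. We refine such a sequence as follows.

For each $i$ put $e=b_{i+1}-b_i$, taking any $e\in E$ for the last term. By the Sekanina–Karaganis theorem, list $\Gamma_0$ from the zero translation to the translation by $Qe$, with consecutive entries at most three steps apart. For each entry, run through $\Gamma_1\times\dots\times\Gamma_L$ in lexicographic order. Shift all positions, sites and centres by $Qb_i$, and concatenate these lists over $i$.

Consecutive states in the resulting list satisfy (c) and (d), because the sequences $\Gamma_j$ are cyclic. This includes the junction of two lists, where the translations agree: $Qb_i+Qe=Qb_{i+1}$.

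Now replace each state by its digits, shifted by $\Lambda b_i$. Lemma 3 supplies adjacent points in the parts of consecutive states. Use these as exit and entrance, and order each part by the Sekanina–Karaganis theorem. If the entrance and exit of a part coincide, end at an adjacent point of the part instead. By (d), the new sequence is admissible. Each old term has been replaced by exactly $\Lambda^n$ terms.

Start with a Hamiltonian path of the grid $\mathbb Z^n\cap[-5,\ell+5]^n$, and let $M$ be its number of terms. Let $(b_i^{(m)})$ be its $m$-th refinement. Define $\gamma_m=\Lambda^{-m}b_i^{(m)}$ on the $i$-th subinterval of $[0,M]$ of length $\Lambda^{-nm}$.

We have $|\gamma_{m+1}-\gamma_m|_\infty\le4\Lambda^{-m}$, and the jumps of $\gamma_m$ are at most $3\Lambda^{-m}$. Hence $\gamma_m$ tends uniformly to a continuous map $\gamma$, with

$$|\gamma-\gamma_m|_\infty\le5\Lambda^{-m}.\tag{5.3}$$

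For $x$ uniform in $[i-1,i]$, the vector $\gamma(x)-b_i^{(0)}$ has the law $\mu$ of $\sum_{m\ge1}\Lambda^{-m}d_m$, where the $d_m$ are independent uniform digits. The $m$-th partial sum is uniform on $\Lambda^{-m}\mathbb Z^n$ modulo $\mathbb Z^n$. Therefore

$$\sum_{b\in\mathbb Z^n}\mu(A-b)=\operatorname{vol}A,$$

which gives (ii). It also shows that the integer translates of the compact set $\operatorname{supp}\mu\subset[-5,5]^n$ cover $\mathbb R^n$, which gives (i).

6. *Arcs.* Consider the list of states producing $\gamma_{m+1}$, and fix $j$. Divide the list into runs on which $b_i^{(m)},A_0,\dots,A_j$ are constant. The $j$-th centre is constant on each run.

Since $|\Gamma_l|\ge|O_{l-1}|/|O_l|$, each run has at least $|O_j|$ states. By (5.2) and Step 4, for large $n$ it occupies a parameter interval of length at least

$$\big(\Lambda^{-m}e^{-I_j-\eta}\big)^n.$$

An interval $J$ of at most this length lies in two consecutive runs.

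We estimate the distance from a point of $\Lambda^{m+1}\gamma(J)$ to twice the centre of the first run. Inequality (5.3) contributes 5. The distance from a digit to twice its position contributes 2. Property (a) contributes $\Lambda\rho_j+4$, and (c) contributes 2. Hence

$$\operatorname{rad}\gamma(J)\le\Lambda^{-m}(\rho_j+13/\Lambda)\le\Lambda^{-m}(\rho_j+\eta e^{-T}).$$

This proves (iii) for $t=mP+t'$ when $0\le t'\le T$ and $I(t')\le P$. For the other $t\in(mP,(m+1)P)$ we have $F(t)=F((m+1)P)$, so (iii) follows from its validity at $(m+1)P$. ■

THEOREM 4. *For every $q\in[1,\infty]$, every $c>c_q$ and all sufficiently large $N$, there is a Peano curve $z$ with $\beta(z)<c^N$ and*

$$|z^{-1}(A)|\le\operatorname{vol}A\quad\text{for all Borel sets }A\subset\operatorname{int}D.\tag{5.4}$$

*Consequently $\inf_z\beta(z)=(c_q+o(1))^N$ as $N\to\infty$.*

*Proof.* Apply Lemma 4 with a small $\eta$, and put $k=\lceil P/\eta\rceil$. Write $N=n_1+\dots+n_k$ with $|n_i-N/k|<1$. Let $s_i=(m_0+i/k)P$, and let $\gamma^i:[0,M_i]\to\mathbb R^{n_i}$ be the curve of Lemma 4 for $\ell=e^{s_i}$. Choose the integer $m_0$ so large that $M_i\le2e^{n_is_i}$.

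Define $z_i(x)$ by clipping the coordinates of $e^{-s_i}\gamma^i(M_ix)$ to $[0,1]$. This is a Peano curve in dimension $n_i$ satisfying (5.4). For $t\ge s_k$, every interval of length at most

$$\tau_i(t)=\tfrac12\exp\big(-n_i(s_i+F(t-s_i)+\eta)\big)$$

is mapped by $z_i$ into a ball of radius $e^{\eta-t}$.

Since $F$ is nondecreasing, the average of $F(t)-t$ over $k$ equally spaced points of a period exceeds its mean by at most $P/k\le\eta$. Therefore

$$\prod_i\tau_i(t)\ge C^{-1}\exp\big(-N(t+\ln c_q-h_q+4\eta)\big),\tag{5.5}$$

with $C$ independent of $N$ and $t$.

Let $m_i(t)$ be the least integer with $2\cdot3^{-m_i(t)}\le\tau_i(t)$. These functions are nondecreasing and unbounded. So there is a sequence of axes in $\{1,\dots,k\}$ whose first $m(t)=\sum_i m_i(t)$ terms contain each $i$ exactly $m_i(t)$ times, for every $t\ge s_k$.

Carry out Peano's construction in $[0,1]^k$ with this sequence of axes. At each stage, every box is traversed between opposite vertices. It is cut into thirds along the current axis, and the thirds are traversed in turn between opposite vertices. The limit is a continuous measure-preserving surjection $\chi:[0,1]\to[0,1]^k$.

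If $|J|\le6^{-k}\prod_i\tau_i(t)$, then $|J|\le3^{-m(t)}$. In this case $\chi(J)$ lies in two touching boxes with sides $3^{-m_i(t)}$, and so $|\chi_i(J)|\le\tau_i(t)$ for every $i$.

Put $z=(z_1\circ\chi_1,\dots,z_k\circ\chi_k)$. It is a Peano curve satisfying (5.4), and $\operatorname{rad}z(J)\le e^{\eta-t}$ for all such $J$. Given a short interval $J$, choose $t$ so that $6^k|J|$ equals the right side of (5.5). Then (2.2) yields

$$\beta(z)\le\exp\big(N(\ln c_q+5\eta+o(1))\big).$$

This proves the first assertion. The second follows from Theorem 3. ■

COROLLARY 1. *Let $H_q(N)$ be the infimum, over Peano curves, of the local Hölder constant*

$$\limsup_{|x-x'|\to0}\frac{|z(x)-z(x')|_q}{|x-x'|^{1/N}},$$

*where $|\cdot|_q$ is the usual unnormalized norm. Then, as $N\to\infty$,*

$$H_1(N)\sim N/e,\qquad H_2(N)\sim\sqrt{2N/(\pi e)},\qquad H_\infty(N)\to c_\infty=1.19\ldots$$

*Proof.* The diameter of a set is at most twice its radius. Hence Theorem 4 and (2.2) give $H_q(N)\le(2+o(1))c_qe^{-h_q}N^{1/q}$.

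For $q=\infty$ the diameter equals twice the radius, so Theorem 3 gives the converse. For $q=1,2$, cut $[0,1]$ into $m$ equal intervals. One of their arcs has volume at least $1/m$. By the isodiametric inequality, which holds in every norm, a set of diameter $2\rho$ has volume at most $v(\rho)$. This gives the converse, since $c_q=1$. ■

## 6. Redundancy of the Reduction and Parallel Algorithms

Let a number $K$ be known. We assume that:

**(A)** $\Phi\in C^1(D)$ has Lipschitz constant $\theta_0K$ in the norm $\|\cdot\|$, where $\theta_0<1$, and all its global minimizers lie in the interior of $D$.

Let $\Phi^*$ be the minimum, $\hat\Phi$ the least value observed, and $\varepsilon$ the required accuracy. The *exclusion ball* of a trial at $y$ has centre $y$ and radius $(\Phi(y)-\hat\Phi+\varepsilon)/K$. The trials certify accuracy $\varepsilon$ for all compatible $K$-Lipschitz functions exactly when these balls cover $D$. Following [2, 10], we compare the number of trials with

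$$\Omega(\varepsilon)=\int_D\frac{dy}{v(g(y)/K)},\qquad g=\Phi-\Phi^*+\varepsilon.$$

This integral tends to infinity as $\varepsilon\to0$.

Take the curve of Theorem 4, and define $\kappa$ by $v(\kappa)=c^N$. Then $\operatorname{rad}z(J)\le\kappa|J|^{1/N}$ for all $J$ of length at most some $\Delta_0$. We consider two choices of the trial point $y(J)$:

* the *centre rule* takes the centre of a smallest ball containing $z(J)$, clipped to $D$, and sets $\omega=1$;
* the *midpoint rule* takes the image of the midpoint of $J$, and sets $\omega=2$.

Put $r(J)=\omega K\kappa|J|^{1/N}$. In both cases $z(J)$ lies within distance $r(J)/K$ of $y(J)$. The algorithm for $p$ processors is as follows.

(1) Cut $[0,1]$ into intervals of length at most $\Delta_0$, each with characteristic $R=+\infty$.

(2) Select the $p$ intervals with the largest characteristics, or all the intervals if there are fewer than $p$. Perform their trials in parallel.

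(3) Bisect each selected $J$, and give both halves the characteristic $\min\{R(J),\,r(J)-\Phi(y(J))\}$.

(4) Stop if all characteristics are at most $\varepsilon-\hat\Phi$. Otherwise return to (2).

When the algorithm stops, every arc lies in an exclusion ball. With the midpoint rule it is, apart from its initial stage, a parallel characteristical algorithm in the sense of [9]. The centre rule goes outside that class in one respect: its trial point need not lie on the selected arc.

THEOREM 5. *Under assumption (A), with the curve fixed and $\varepsilon\to0$, the algorithm certifies accuracy $\varepsilon$ in at most*

$$(4+o(1))\,(\omega c)^N\,\Omega(\varepsilon)/p+O(\ln(1/\varepsilon))$$

*iterations, uniformly in $p$.*

*Proof.* Fix $\theta\in(0,\frac12)$. The gradient vanishes on the compact set of minimizers. Hence there is $\delta>0$ with the following property:

**(B)** if $\Phi(y)-\Phi^*\le\delta$, then the ball of radius $\delta/K$ about $y$ lies in $\operatorname{int}D$, and $\Phi$ is $\theta K$-Lipschitz on it.

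Call $R(J)+\Phi^*$ the *excess* of $J$. Call $J$ *essential* if its excess is greater than $(1-\theta)\varepsilon$. The parent of an essential interval is essential.

We first show that, for small $\varepsilon$, the largest current excess $e^*$ is greater than $(1-\theta)\varepsilon$ until the algorithm stops. Consider an interval whose arc contains a minimizer. Its excess is either infinite or equal to $r(J)-\Phi(y(J))+\Phi^*$ for an ancestor $J$.

If $r(J)>\delta$, this excess is at least $(1-\theta_0)\delta>\varepsilon$. Otherwise (B) gives $\Phi(y(J))-\Phi^*\le\theta r(J)$, and so $\hat\Phi-\Phi^*\le\theta e^*/(1-\theta)$. Failure of the stopping rule means $e^*>\varepsilon-(\hat\Phi-\Phi^*)$. Together these inequalities give $e^*>(1-\theta)\varepsilon$.

Next we count the essential intervals. All but $O(1)$ of them have a parent $J$ with

$$\Phi(y(J))-\Phi^*+(1-\theta)\varepsilon<r(J)\le\delta.$$

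For such a parent, (B) gives $z(J)\subset\operatorname{int}D$ and

$$(1-\theta)g(z(x))\le(1+\theta)r(J),\qquad x\in J.$$

The number of these parents is $\int_0^1\sum_{J\ni x}|J|^{-1}dx$. Each sum is at most twice its largest term. By (5.4), the number of essential intervals is therefore at most

$$4\Big(\frac{1+\theta}{1-\theta}\Big)^N(\omega c)^N\Omega(\varepsilon)+O(1).$$

Their depths are $O(\ln(1/\varepsilon))$, because their parents satisfy $r(J)>\varepsilon/2$.

We finish with the scheduling argument of [4]. Each iteration either bisects $p$ essential intervals or bisects all the current essential intervals. In the second case, the least depth of a current essential interval increases. Adding the two counts and letting $\theta\to0$ proves the theorem. ■

To state the converse, fix any Peano curve, independently of $\varepsilon$. An *interval method* is one which, on stopping after $k$ trials, can cut $[0,1]$ into at most $2k$ intervals so that each arc lies in a single exclusion ball. It is of *Hölder type* if, in addition, the diameter of each arc is at most the radius of its ball.

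Both versions of our algorithm are interval methods. The midpoint version is of Hölder type, as is any method whose guarantee comes from the Hölder minorant of $\Phi\circ z$ with constant $K$ times the Hölder constant of $z$.

THEOREM 6. *Let (A) hold, and let a method certify accuracy $\varepsilon$ with $k(\varepsilon)$ trials.*

*(1) For every method, whether or not it uses a curve, $k(\varepsilon)\ge(1-o(1))\Omega(\varepsilon)$ as $\varepsilon\to0$.*

*(2) Suppose that the set of minimizers is a subcube $D'$ with edges parallel to the axes. Then every interval method satisfies*

$$\limsup_{\varepsilon\to0}k(\varepsilon)/\Omega(\varepsilon)\ge(c_q-o(1))^N,$$

*where $o(1)$ refers to $N\to\infty$ and depends only on $N$ and $q$. For methods of Hölder type and $q\in\{1,2,\infty\}$, the constant $c_q$ can be replaced by $2c_q$.*

*Proof.* 1. This is a volume argument; see [2, 20] for related bounds. Fix $\theta$ and take $\delta$ as in (B). The balls of radii $g(y_j)/K$ about the trial points $y_j$ cover $D$.

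If such a ball meets the set $\{g\le(1-\theta_0)\delta\}$, then $g(y_j)\le\delta$. By (B), we have $g\ge(1-\theta)g(y_j)$ on this ball, so it contributes at most $(1-\theta)^{-N}$ to $\Omega(\varepsilon)$. The complement of that set contributes $O(1)$. Now let $\theta\to0$.

2. By dominated convergence, $\Omega(\varepsilon)\sim\operatorname{vol}D'/v(\varepsilon/K)$. By the preceding estimate, for small $\varepsilon$ an exclusion ball meeting $D'$ has radius at most $\rho=\varepsilon/((1-\theta)K)$. Rescale $D'$ to the unit cube, apply Theorem 3, and let $\theta\to0$.

For a method of Hölder type, the arcs meeting $D'$ have diameter at most $\rho$. If $q=\infty$, they lie in balls of radius $\rho/2$, and Theorem 3 gains a factor $2^N$. If $q=1$ or $q=2$, their volumes are at most $2^{-N}v(\rho)$ by the isodiametric inequality. This gives the assertion, since $c_q=1$. ■

NOTE. The loss in part (2) is due to the reduction. Space can be covered by balls of any norm with density $O(N\ln N)$ [16], so these functions have certificates consisting of $O(N\ln N)\,\Omega(\varepsilon)$ trials for small $\varepsilon$. Thus interval methods can avoid exponential redundancy precisely when $q=1$ or $q=2$. In these two cases, Theorem 5 shows that the centre rule avoids it for any number of processors $p=O(\Omega(\varepsilon)/\ln(1/\varepsilon))$.

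## 7. Conclusion

The best ball ratio of Peano curves has been determined, up to a subexponential factor, for every $\ell_q$ norm. Its base $c_q$ also gives the cost of the reduction for interval methods on functions satisfying (A) at high accuracy. For $q=1,2,\infty$, methods of Hölder type pay a further factor $2^N$.

The construction needs a very large dimension and is not offered as a practical procedure. Explicit curves for moderate $N$, and the exact value of $c_\infty$, remain to be found.
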